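# On the Number of Multipliers Required by the Method of Multipliers in Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many scalar multipliers are needed to solve a differentiable convex program satisfying Slater's condition when at most $\kappa$ constraints are active at the solution. The multipliers must depend continuously on the objective. Convergence, and smoothness of the subproblems at the solution, must be uniform over compact families of projection problems.

The worst-case number depends on the topology of the set indexing the constraints. It is exactly $\kappa$ for an interval or a finite set with at least $\kappa$ elements, and it is the least odd integer not below $\kappa$ for a circle. For a planar region, it is $2\kappa-1$ when $\kappa$ is a power of two, and within $\log_2\kappa$ of this value in general. The upper bounds are attained by a method whose multiplier is a short vector of moments. Its subproblems are convex, and they are differentiable except at feasible points with more than $\kappa$ active constraints. If the subproblems have solutions, the method converges in cost and feasibility for every fixed penalty parameter, linearly under a nondegeneracy condition.

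**Key Words.** Multiplier methods, convex programming, semi-infinite programming, Chebyshev systems, Borsuk–Ulam theorem.

## 1. Introduction

Consider the convex program

$$\text{minimize } f(x),\qquad \text{subject to } g(x,s)\le 0,\quad s\in T, \tag{1}$$

where $T\subset R^p$ is nonempty and compact. We assume throughout that $f$ and $g(\cdot,s)$ are convex and differentiable on $R^n$, and that $g$ and its gradient $\nabla g$ with respect to $x$ are continuous on $R^n\times T$. We also assume Slater's condition: for some $\hat x$ and $\delta>0$,

$$g(\hat x,s)\le-\delta,\qquad s\in T. \tag{2}$$

The feasible set is denoted by $C$, and the active set at $x\in C$ by

$$I(x)=\{s\in T: g(x,s)=0\}.$$

We have in mind problems in which $n$ and $T$ are large, while at most $\kappa\ge1$ constraints are active at the solution.

**Example 1.1.** *Finitely Many Constraints*: $T=\{1,\dots,m\}$ and $g(x,i)=g_i(x)$. The ordinary method of multipliers carries $m$ scalars.

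**Example 1.2.** *Constraints in Time or Frequency*: $T$ is an interval or a circle. The Lagrange multiplier is now a measure on $T$.

**Example 1.3.** *Constraints on a Region*: $T$ has nonempty interior in $R^p$, as when a constraint must hold for all values of $p$ uncertain parameters.

**Example 1.4.** *Minimax Problems*: minimizing $f(x)+\max_s g(x,s)$ amounts to minimizing $f(x)+t$ subject to $g(x,s)-t\le0$, $s\in T$.

Bertsekas (Ref. 1) showed that several constraints can share a multiplier. His procedure uses one scalar instead of two for a two-sided inequality, and one instead of four for a minimum-fuel term. We ask how far such savings can go. Applied to the indicator function of $C$, his procedure uses $n$ multipliers. For constraints on a linear image of $x$, Lu, Su, and Tan (Ref. 2) use as many as the rank of the linear map. Augmented Lagrange multipliers for infinite $T$ are studied in Refs. 3–4. We know of no earlier method with smooth convex subproblems whose number of multipliers is independent of both $n$ and the number of constraints, nor of a lower bound valid for all methods.

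A penalty method needs no multipliers at all, so the question makes sense only if the subproblems are required to stay well conditioned. In Section 4, we define the least number $N(T,\kappa)$ of multipliers that suffices for all $n$ and $g$. The definition requires multipliers that depend continuously on the objective, together with uniform convergence and uniform smoothness at the solution over compact families of projection problems. With $\alpha(\kappa)$ denoting the number of ones in the binary expansion of $\kappa$, we prove the following.

| Index set $T$ | $N(T,\kappa)$ |
|---|---|
| Finite set with at least $\kappa$ points, or interval | $\kappa$ |
| Circle | $2\lfloor\kappa/2\rfloor+1$ |
| Region in $R^2$ | between $2\kappa-\alpha(\kappa)$ and $2\kappa-1$ |
| Region in $R^p$ | between $\kappa+(p-1)\lfloor\kappa/2\rfloor$ and $(p+1)\kappa$ |

The upper bounds come from a multiplier method with partial elimination of constraints, in the sense of Ref. 1. It is constructed in Section 2 and analyzed in Section 3 by the proximal point arguments of Rockafellar (Ref. 5). Proximal steps that act on only part of a variable are well known (see Ref. 6), as is the storage of a linear sketch in place of a large variable (Ref. 7). Used alone, these devices leave kinks in the subproblems. The new step is to divide the proximal term by a strictly concave function, which removes the kinks without losing convexity or exactness. Our approximating function is evaluated by an inner optimization, and we make no claim about total arithmetic cost.

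The lower bounds are relatives of Mairhuber's theorem on Chebyshev systems (Ref. 8). The same numbers occur as lower bounds for regular embeddings (Refs. 9–11), and the characteristic classes that we use come from that literature, notably from Cohen and Handel (Ref. 10). We show that they obstruct every continuous multiplier procedure, however nonlinear. The antipodal argument is in the spirit of the theory of continuous widths (Ref. 12). A similar count of the prices needed by an economic mechanism appears in Ref. 13.

## 2. Approximation Procedure Based on Moments

Let $a:T\to R^d$ be continuous, with first coordinate identically $1$. The map $a$ is called *$\kappa$-regular* if its values at any $\kappa$ or fewer distinct points are linearly independent. Let $\mathcal M$ be the cone of finite nonnegative Borel measures on $T$, with the weak* topology, and put

$$A\mu=\int a(s)\,d\mu(s).$$

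Norms are Euclidean, and a prime denotes transposition.

Fix a continuous, strictly concave function $\psi:\mathcal M\to[0,1]$. For instance, take nonnegative continuous functions $\phi_1,\phi_2,\dots$ whose span is uniformly dense among the continuous functions on $T$, and let

$$\psi(\mu)=\sum_{j\ge1}2^{-j}\,\frac{\int\phi_j\,d\mu}{1+\int\phi_j\,d\mu}.$$

For $T=\{1,\dots,m\}$, we always take $\psi(\mu)=m^{-1}\sum_i\mu_i/(1+\mu_i)$.

For $u\in R^d$, define

$$\Phi(x,u)=\sup_{\mu\in\mathcal M}\Big\{\int[g(x,s)-a(s)'u]\,d\mu+\tfrac12\psi(\mu)\|u\|^2\Big\}.$$

As a supremum of continuous convex functions, $\Phi$ is convex and lower semicontinuous in $(x,u)$. Moreover,

$$\begin{aligned}&0\le\Phi(x,u)\le\tfrac12\|u\|^2, &&\text{if } g(x,s)\le a(s)'u \text{ for all } s\in T,\\ &\Phi(x,u)=+\infty, &&\text{otherwise.}\end{aligned} \tag{3}$$

Problem (1) is therefore the same as minimizing $f(x)+\Phi(x,u)$ subject to $u=0$. We attach multipliers to these $d$ equations only. For $c>0$, let

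$$P_c(x,y)=\min_u\{\Phi(x,u)+y'u+\tfrac12c\|u\|^2\}. \tag{4}$$

The expression in braces is strongly convex and lower semicontinuous in $u$. It is finite at $u=(\max_sg(x,s),0,\dots,0)$. Hence, it has a unique minimizer $u(x,y)$, and $P_c(\cdot,y)$ is real-valued and convex. Starting from any $y_0\in R^d$, the method is

$$x_k\in\arg\min_x\{f(x)+P_c(x,y_k)\},\qquad u_k=u(x_k,y_k),\qquad y_{k+1}=y_k+cu_k. \tag{5}$$

The smoothness of $P_c$ is read off from a dual formula.

**Lemma 2.1.** We have

$$P_c(x,y)=\max_{\mu\in\mathcal M}\Big\{\int g(x,s)\,d\mu-\frac{\|A\mu-y\|^2}{2[c+\psi(\mu)]}\Big\}. \tag{6}$$

Every maximizer $\mu$ satisfies

$$A\mu-y=[c+\psi(\mu)]\,u(x,y), \tag{7}$$

and $(u(x,y),\mu)$ is a saddle point of

$$\Lambda_x(u,\mu)=\int g(x,s)\,d\mu+(y-A\mu)'u+\tfrac12[c+\psi(\mu)]\|u\|^2.$$

The maximizers have bounded mass when $(x,y)$ is bounded, and both $P_c(x,y)$ and $u(x,y)$ are continuous in $(x,y)$.

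**Proof.** Let $H(\mu)$ be the expression in braces in (6). Then $H(\mu)=\min_u\Lambda_x(u,\mu)$, with the minimum attained at

$$u_\mu=(A\mu-y)/[c+\psi(\mu)].$$

Writing $y^1$ for the first coordinate of $y$, we have

$$H(0)\ge-\frac{\|y\|^2}{2c},\qquad H(\mu)\le\mu(T)\max_sg(x,s)-\frac{[\mu(T)-y^1]^2}{2(c+1)}.$$

For bounded $(x,y)$, the maximization is thus confined to a fixed compact set of measures of bounded mass. In particular, the maximum is attained.

Let $\mu$ be a maximizer, let $\nu\in\mathcal M$, and put $\mu_t=(1-t)\mu+t\nu$ for $0<t<1$. Since $\Lambda_x$ is concave in its second argument,

$$H(\mu)\ge H(\mu_t)=\Lambda_x(u_{\mu_t},\mu_t)\ge(1-t)H(\mu)+t\Lambda_x(u_{\mu_t},\nu).$$

Thus $\Lambda_x(u_{\mu_t},\nu)\le H(\mu)$. Letting $t\to0$ gives, for all $u$ and $\nu$,

$$\Lambda_x(u_\mu,\nu)\le H(\mu)=\Lambda_x(u_\mu,\mu)\le\Lambda_x(u,\mu).$$

Now $\sup_\nu\Lambda_x(u,\nu)$ is the expression minimized in (4). It follows that $u_\mu=u(x,y)$ and that (6) holds. Finally, by compactness, the maximum in (6) is continuous in $(x,y)$, and limits of maximizers are maximizers. Continuity of $u(x,y)$ then follows from (7). □

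**Proposition 2.1.** Let $a$ be $\kappa$-regular. Suppose that $x$ is infeasible, or that it is feasible with $|I(x)|\le\kappa$. Then, for all $c>0$ and $y\in R^d$, the maximizer $\mu$ in (6) is unique, and $P_c(\cdot,y)$ is differentiable at $x$, with

$$\nabla_xP_c(x,y)=\int\nabla g(x,s)\,d\mu. \tag{8}$$

In particular, if no feasible point has more than $\kappa$ active constraints, $P_c(\cdot,y)$ is continuously differentiable on $R^n$.

**Proof.** Put $u=u(x,y)$. Every maximizer in (6) maximizes $\Lambda_x(u,\cdot)$. If $u\ne0$, this function is strictly concave, so the maximizer is unique.

If $u=0$, then $\mu$ maximizes $\int g(x,s)\,d\mu$ over the cone $\mathcal M$. Hence, $x$ is feasible and $\mu$ is concentrated on $I(x)$. By (7), $A\mu=y$, and this determines $\mu$ because the vectors $a(s)$, $s\in I(x)$, are independent.

Danskin's theorem (Ref. 14, Theorem 4.13), applied on the compact set of measures found above, gives (8). A differentiable convex function on $R^n$ is continuously differentiable. □

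The role of $\psi$ is already visible for $d=1$. If $\psi$ were replaced by zero, (6) would become

$$\frac1{2c}\Big\{\big(\max[0,\,y+c\max_sg(x,s)]\big)^2-y^2\Big\},$$

which in general has a kink wherever the largest violation is attained twice.

**Proposition 2.2.** Let $T=\{1,\dots,m\}$, let the gradients $\nabla g_i$ be locally Lipschitz, and let $a$ be $\kappa$-regular. Suppose that $\bar x$ is infeasible, or feasible with $|I(\bar x)|\le\kappa$. Then, for every $c>0$ and $\bar y$, there is a neighborhood of $(\bar x,\bar y)$ on which $\nabla_xP_c$ is Lipschitz in $x$, uniformly in $y$.

**Proof.** Let $(u,\mu)$ and $(\tilde u,\tilde\mu)$ be the saddle points at $(x,y)$ and $(\tilde x,y)$, both near $(\bar x,\bar y)$. The measures lie in a bounded convex set, on which $\psi$ is strongly concave with some modulus $\tau>0$. The saddle point inequalities give

$$\Lambda_x(\tilde u,\mu)-\Lambda_x(u,\tilde\mu)\ge\tfrac12c\|u-\tilde u\|^2+\tfrac14\tau\|u\|^2\|\mu-\tilde\mu\|^2.$$

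Add the corresponding inequality at $\tilde x$. With $G=(g_1,\dots,g_m)'$, we obtain

$$c\|u-\tilde u\|^2+\tfrac14\tau\|u\|^2\|\mu-\tilde\mu\|^2\le[G(x)-G(\tilde x)]'(\mu-\tilde\mu). \tag{9}$$

If $u(\bar x,\bar y)\ne0$, then $\|u\|$ stays away from zero, and (9) shows that $\mu$ is Lipschitz in $x$.

Suppose that $u(\bar x,\bar y)=0$, so that $\bar x$ is feasible. Whenever $\mu_i>0$, we have

$$g_i(x)=a(i)'u-\tfrac12\|u\|^2\,\partial\psi/\partial\mu_i,$$

and the right side is small. Thus, in a small enough neighborhood, $\mu$ and $\tilde\mu$ are concentrated on $I(\bar x)$. By regularity, (7), and the fact that $\psi$ is Lipschitz with constant $1$, there is a $\sigma>0$ such that

$$\sigma\|\mu-\tilde\mu\|\le\|A\mu-A\tilde\mu\|\le(c+1)\|u-\tilde u\|+\|\tilde u\|\,\|\mu-\tilde\mu\|.$$

We may assume that $\|\tilde u\|\le\sigma/2$. Then (9) yields

$$\|\mu-\tilde\mu\|\le\frac{4(c+1)^2}{c\sigma^2}\|G(x)-G(\tilde x)\|.$$

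In both cases, the conclusion follows from (8). □

We now choose $a$ for the examples of Section 1. These regular maps are classical (see Refs. 9–11).

**Example 2.1.** For $T=\{1,\dots,m\}$, and indeed for any $T\subset R$, take $d=\kappa$ and

$$a(s)=(1,s,\dots,s^{\kappa-1}). \tag{10}$$

For finite $T$, the supremum defining $\Phi$ separates by coordinates. On its effective domain,

$$\Phi(x,u)=\sum_{i=1}^m\Big(\max\Big[0,\ \frac{\|u\|}{\sqrt{2m}}-\sqrt{a(i)'u-g_i(x)}\,\Big]\Big)^2.$$

Thus, (4) is an explicit convex problem in $\kappa$ variables.

**Example 2.2.** For an interval, use (10). For a circle with angle $s$, use

$$a(s)=(1,\cos s,\sin s,\dots,\cos ls,\sin ls),\qquad l=\lfloor\kappa/2\rfloor.$$

Trigonometric interpolation at $2l+1\ge\kappa$ points shows that this map is $\kappa$-regular.

**Example 2.3.** For $p=2$, regard $s$ as a complex number. Then (10) is a $\kappa$-regular map with $d=2\kappa-1$ real coordinates. For any $p$, the maps $1$, $(1,s)$, and $(1,s,\|s\|^2)$ are $1$-, $2$-, and $3$-regular, respectively.

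For any $p$ and $\kappa\ge2$, one can take $d=(p+1)\kappa$. Let $e(s)$ list the monomials of degree less than $\kappa$; its values at $\kappa$ distinct points are independent. Put $a(s)=(1,We(s))$, where $W$ has $d-1$ rows. A failure of regularity gives distinct $s_1,\dots,s_\kappa\in R^p$ and a unit vector $\lambda$ with

$$\sum_i\lambda_i=0,\qquad W\sum_i\lambda_ie(s_i)=0.$$

The tuples $(s_1,\dots,s_\kappa,\lambda)$ satisfying the first equation form a manifold of dimension $d-2$. For each of them, the second equation imposes $d-1$ independent linear conditions on $W$. Hence, almost every $W$ gives a $\kappa$-regular map.

**Example 2.4.** In the minimax problem, the subproblem is minimized over $t$ as well as $x$. By Danskin's theorem, optimality in $t$ means that some maximizer in (6) has $\mu(T)=1$. If $y_0^1=1$, then (7) gives $u_k^1=0$ and $y_k^1=1$ for all $k$. Only $d-1$ multipliers have to be updated.

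## 3. Convergence Analysis: Fixed Penalty Parameter

Let $x^*$ solve (1), with value $f^*$. By (2), there is a measure $\mu^*\in\mathcal M$, concentrated on $I(x^*)$, such that $x^*$ minimizes $f(x)+\int g(x,s)\,d\mu^*$ over $R^n$ (Ref. 14, Section 5.4). Evaluating this function at $\hat x$ gives

$$\mu^*(T)\le[f(\hat x)-f^*]/\delta. \tag{11}$$

Put $y^*=A\mu^*$ and $\Delta=\|y_0-y^*\|$. We assume in this section that the minima in (5) are attained. Since $P_c(x,y)\ge-\|y\|^2/2c$, this is the case when $f$ has bounded level sets.

**Proposition 3.1.** For every $c>0$, $y_0\in R^d$, and $k\ge0$,

$$\|y_k-y^*\|\le\Delta,\qquad\|u_k\|\le\frac{\Delta}{c\sqrt{k+1}}, \tag{12}$$

$$g(x_k,s)\le a(s)'u_k\quad(s\in T),\qquad|f(x_k)-f^*|\le(\|y^*\|+\Delta)\|u_k\|. \tag{13}$$

If $f$ is strongly convex with modulus $\sigma$, then also

$$\tfrac12\sigma\|x_k-x^*\|^2\le\|y_{k+1}-y^*\|\,\|u_k\|. \tag{14}$$

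**Proof.** The function

$$V(u)=\inf_x\{f(x)+\Phi(x,u)\}$$

is convex, and $V(0)=f^*$. Taking $\mu=\mu^*$ in the definition of $\Phi$ gives $V(u)\ge f^*-y^{*\prime}u$. Thus $-y^*\in\partial V(0)$.

By (4)–(5), $u_k$ minimizes $V(u)+y_k'u+\frac12c\|u\|^2$, and $V(u_k)=f(x_k)+\Phi(x_k,u_k)$. Therefore,

$$-y_{k+1}\in\partial V(u_k). \tag{15}$$

Monotonicity of $\partial V$ gives $(y_{k+1}-y^*)'u_k\le0$, and so

$$\|y_{k+1}-y^*\|^2+c^2\|u_k\|^2\le\|y_k-y^*\|^2. \tag{16}$$

Applied to two successive iterations, monotonicity also gives $u_{k+1}'(u_{k+1}-u_k)\le0$. Hence $\|u_k\|$ is nonincreasing, and summing (16) proves (12).

The first part of (13) follows from (3). Combining it with the minimizing property of $x^*$ and with (15), we get

$$f^*-y^{*\prime}u_k\le f^*-\int g(x_k,s)\,d\mu^*\le f(x_k)\le V(u_k)\le f^*-y_{k+1}'u_k.$$

This proves the second part. Under strong convexity, the second inequality in this chain holds with a margin of $\frac12\sigma\|x_k-x^*\|^2$, which gives (14). □

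The next result gives a linear rate. It does not require strict complementarity.

**Proposition 3.2.** Assume the following.

(a) The set $I(x^*)=\{s_1,\dots,s_l\}$ is finite, and the gradients $\nabla g(x^*,s_i)$ are linearly independent.

(b) For $x$ near $x^*$, $\nabla f$ is Lipschitz and $\nabla g$ is Lipschitz in $(x,s)$.

(c) The map $a$ is Lipschitz and, if $l\ge1$, there is a $\beta>0$ with $g(x^*,s)\le-\beta\min_i\|s-s_i\|^2$ on $T$. (This is automatic for finite $T$.)

Then there is an $M>0$, independent of $c$ and $y_0$, such that, for all sufficiently large $k$,

$$\|y_{k+1}-y^*\|\le\frac{M}{\sqrt{M^2+c^2}}\,\|y_k-y^*\|.$$

The bounds in (13), and in (14) when it applies, then tend to zero geometrically.

**Proof.** We first show that, for some $M>0$ and all small $u$,

$$0\le E(u):=V(u)-f^*+y^{*\prime}u\le\tfrac14M\|u\|^2. \tag{17}$$

The left inequality was proved above. If $l=0$, the right one follows from (3) with $x=x^*$.

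Let $l\ge1$. For $s\in T$, let $s_i$ be a nearest active index and put $r=\|s-s_i\|$. For small $h$ and suitable positive constants $\gamma_0,\gamma_1$,

$$\begin{aligned}g(x^*+h,s)-a(s)'u&\le\nabla g(x^*,s_i)'h-a(s_i)'u-\beta r^2+\gamma_0r(\|h\|+\|u\|)+\gamma_0\|h\|^2\\&\le\nabla g(x^*,s_i)'h-a(s_i)'u+\gamma_1(\|h\|^2+\|u\|^2).\end{aligned} \tag{18}$$

Let $h$ be the solution of least norm of

$$\nabla g(x^*,s_i)'h=a(s_i)'u-\gamma\|u\|^2,\qquad i=1,\dots,l.$$

Then $\|h\|\le\gamma_2(\|u\|+\gamma\|u\|^2)$, with $\gamma_2$ independent of $\gamma$. Choose $\gamma=\gamma_1(4\gamma_2^2+1)$. For small $u$, we have $\|h\|\le2\gamma_2\|u\|$, so the right side of (18) is nonpositive. By (3) and the equation $\nabla f(x^*)=-\sum_i\mu^*(\{s_i\})\nabla g(x^*,s_i)$,

$$V(u)\le f(x^*+h)+\tfrac12\|u\|^2\le f^*-y^{*\prime}u+O(\|u\|^2).$$

This proves (17). The function $E$ does not involve $c$ or $y_0$.

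By (15), $v=y^*-y_{k+1}$ is a subgradient of $E$ at $u_k$, and $u_k\to0$. If $u_k=0$, then (17) forces $v=0$. If $u_k$ is small and nonzero and $v\ne0$, then

$$\|v\|\,\|u_k\|\le E\big(u_k+\|u_k\|v/\|v\|\big)-E(u_k)\le M\|u_k\|^2.$$

Thus $\|y_{k+1}-y^*\|\le M\|u_k\|$ for large $k$. Substitution in (16) gives the rate. The last assertion follows because (16) also gives $c\|u_k\|\le\|y_k-y^*\|$. □

## 4. Lower Bounds: The Least Number of Multipliers

We now compare (5) with a much wider class of procedures. As test objectives, we use

$$f_z(x)=\tfrac12\|x-z\|^2,$$

where $z$ ranges over a compact set $Z\subset R^n$. The solution of (1) is then the projection $\pi(z)$ of $z$ on $C$.

A *procedure with $d$ multipliers* on $Z$ consists of continuous maps $y_k:Z\to R^d$ and functions $P_k:R^n\times R^d\to R$, convex in the first argument, for $k=0,1,\dots$. Its iterates are

$$x_k(z)=\arg\min_x\{f_z(x)+P_k(x,y_k(z))\}.$$

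Thus $y_k$ holds all the information about the objective that enters the $k$th approximation of the constraints. We place no restriction on how it is computed. The procedure is *admissible* if it has the following two properties.

(i) The error $\epsilon_k=\sup_{z\in Z}\|x_k(z)-\pi(z)\|$ tends to zero.

(ii) For each $\eta>0$, there is an $r>0$ such that, for all $k$ and $z$, any two subgradients of $P_k(\cdot,y_k(z))$ at points within distance $r$ of $\pi(z)$ differ by at most $\eta$.

Property (ii) holds if the gradients have a common Lipschitz constant. It excludes both the kink of an exact penalty and the unbounded curvature of a pure penalty method.

Let $N(T,\kappa)$ be the least $d$ such that an admissible procedure with $d$ multipliers exists for every $n$, every $g$ as in Section 1, and every compact $Z$ satisfying

$$|I(\pi(z))|\le\kappa,\qquad z\in Z. \tag{19}$$

**Proposition 4.1.**

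(a) If $T$ is finite or is a compact subset of $R$, and has at least $\kappa$ points, then $N(T,\kappa)=\kappa$.

(b) If $T$ is a circle, then $N(T,\kappa)=2\lfloor\kappa/2\rfloor+1$.

(c) If $T\subset R^2$ has nonempty interior, then

$$2\kappa-\alpha(\kappa)\le N(T,\kappa)\le2\kappa-1.$$

(d) If $T\subset R^p$ has nonempty interior, then

$$\kappa+(p-1)\lfloor\kappa/2\rfloor\le N(T,\kappa)\le(p+1)\kappa,$$

with equality on the left for $\kappa\le3$.

All the upper bounds are attained by (5), with any fixed $c>0$.

The lower bounds rest on three lemmas. By a *family* in $T$, we mean a compact manifold $B$ without boundary, possibly a point, together with $\kappa$-element sets $S_b\subset T$ depending continuously on $b\in B$. The spaces $R^{S_b}$ of signed weights on these sets form a Euclidean vector bundle $\xi$ of rank $\kappa$ over $B$. Let $S(\xi)$ be its unit sphere bundle. Let $w=1+w_1+\cdots$ be its total Stiefel–Whitney class, and write $w^{-1}=1+\bar w_1+\cdots$, with $\bar w_0=1$. Cohomology is taken modulo two.

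We use the standard properties of these classes (Refs. 15–16), including the following two. First, if a bundle has rank $\dim B$ and a section with exactly one zero, which is transversal, then its top class is nonzero. Second, let $t$ be the class of the double cover $S(\xi)\to S(\xi)/\pm$. Then the cohomology of $S(\xi)/\pm$ is a free $H^*(B)$-module with basis $1,t,\dots,t^{\kappa-1}$, and

$$t^\kappa+w_1t^{\kappa-1}+\cdots+w_\kappa=0. \tag{20}$$

The first lemma is a known form of the Borsuk–Ulam theorem (compare Ref. 17).

**Lemma 4.1.** Suppose that $\bar w_j\ne0$ and $d<\kappa+j$. Then, for every continuous $F:S(\xi)\to R^d$, there is a point $(b,v)$ with $F(b,v)=F(b,-v)$.

**Proof.** Otherwise, normalizing $F(b,v)-F(b,-v)$ gives an odd map into the unit sphere of $R^d$. The class $t$ is then pulled back from real projective $(d-1)$-space, so $t^d=0$.

Let $q_i$ be the coefficient of $t^{\kappa-1}$ when $t^{\kappa-1+i}$ is expanded in the basis above. Then $q_0=1$, and $q_i=0$ for $1-\kappa\le i<0$. Multiplying (20) by $t^{i-1}$ gives

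$$q_i+w_1q_{i-1}+\cdots+w_\kappa q_{i-\kappa}=0,\qquad i\ge1.$$

Hence $q_i=\bar w_i$, and $t^{\kappa-1+j}\ne0$. Since $\kappa-1+j\ge d$, this is a contradiction. □

**Lemma 4.2.** Consider a family with $\bar w_j\ne0$. Suppose that there are points $x_b\in C$, continuous in $b$, such that $I(x_b)=S_b$ and the gradients $\nabla g(x_b,s)$, $s\in S_b$, are linearly independent. Then there are a compact set $Z$ satisfying (19) and a number $\rho>0$ with the following properties. No procedure on $Z$ with fewer than $\kappa+j$ multipliers is admissible. Moreover, if the functions $P_k(\cdot,y)$ of such a procedure have gradients with Lipschitz constant $L_k$, then

$$\epsilon_k\ge\rho/(1+L_k)\qquad\text{for every }k. \tag{21}$$

**Proof.** For $(b,v)\in S(\xi)$, define

$$z(b,v)=x_b+\sum_{s\in S_b}(2+v_s)\nabla g(x_b,s).$$

Let $Z$ be the image of this continuous map. The coefficients $2+v_s$ are positive, so the Kuhn–Tucker conditions give $\pi(z(b,v))=x_b$. By independence and compactness,

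$$\rho=\min_{(b,v)\in S(\xi)}\Big\|\sum_{s\in S_b}v_s\nabla g(x_b,s)\Big\|>0.$$

Fix $k$. By Lemma 4.1, there is a pair $z_\pm=z(b,\pm v)$ with a common multiplier $y=y_k(z_+)=y_k(z_-)$. Put $x_\pm=x_k(z_\pm)$. Both points lie within $\epsilon_k$ of $x_b$, and

$$z_\pm-x_\pm\in\partial_xP_k(x_\pm,y).$$

Since $\|z_+-z_-\|\ge2\rho$, these two subgradients of the same function differ by at least $2\rho-2\epsilon_k$. Thus (i) and (ii) cannot both hold. In the Lipschitz case, the two subgradients differ by at most $2L_k\epsilon_k$, which gives (21). □

By (21), a procedure with too few multipliers can gain accuracy only as a penalty method does, by making its subproblems ill conditioned.

The families in the next lemma are standard in the study of regular embeddings, and the nonvanishing in (c) is due to Cohen and Handel (Ref. 10). We include the proofs.

**Lemma 4.3.** In cases (a)–(d) of Proposition 4.1, there is a family in $T$ with $\bar w_j\ne0$ for the following values of $j$:

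(a) $j=0$;

(b) $j=0$ if $\kappa$ is odd, and $j=1$ if $\kappa$ is even;

(c) $j=\kappa-\alpha(\kappa)$;

(d) $j=(p-1)\lfloor\kappa/2\rfloor$.

**Proof.** For $j=0$, let $B$ be a point.

(b) Let $\kappa$ be even, and let $B$ be the circle of all sets of $\kappa$ equally spaced points. One circuit of $B$ permutes the points cyclically. This permutation is odd, so $\xi$ is not orientable and $\bar w_1=w_1\ne0$.

(c) Identify $R^2$ with the complex plane. For any planar family, interpolation by complex polynomials of degree less than $\kappa$ trivializes the complexification $\xi\oplus\xi$. Hence $w^2=1$ and $\bar w_j=w_j$.

Suppose first that $\kappa=2^l$. Take a disk in $T$ with center $o$ and radius $r$. Assign a unit complex number $\theta_\omega$ to each sequence $\omega$ of signs of length less than $l$, including the empty sequence. These assignments form a torus of dimension $\kappa-1$. Each gives $\kappa$ distinct points

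$$o+r\sum_{i=1}^l3^{-i}\,\omega_i\,\theta_{(\omega_1,\dots,\omega_{i-1})},\qquad\omega\in\{-1,1\}^l.$$

Regard the sign sequences as nodes of a binary tree. Negating $\theta_\omega$ and interchanging the two subtrees below $\omega$ only permutes the points. These operations generate the automorphism group of the tree, of order $2^{\kappa-1}$. It acts freely on the torus, because the points are distinct. Let $B$ be the quotient manifold.

The bundle $\xi$ is the sum of a trivial line bundle and the bundle $\zeta$ of weights with sum zero. The weights $\operatorname{Re}(s-o)$, $s\in S_b$, define a section of $\zeta$. On the torus, this section is an invertible linear function of the $\kappa-1$ numbers $\operatorname{Re}\theta_\omega$. Indeed, each of these numbers is recovered from the difference between the mean weights on the two subtrees below $\omega$. The section therefore has $2^{\kappa-1}$ zeros on the torus, all transversal, and exactly one zero on $B$. Thus $w_{\kappa-1}\ne0$.

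For general $\kappa$, place one such family for each term of its binary expansion in disjoint disks, and take their product. The base has dimension $\kappa-\alpha(\kappa)$. The sum of the bundles $\zeta$ has the same rank, differs from $\xi$ by a trivial summand, and has a section with one transversal zero. Hence $w_{\kappa-\alpha(\kappa)}\ne0$.

(d) Put $l=\lfloor\kappa/2\rfloor$. Choose an antipodal pair on each of $l$ disjoint spheres in $T$, and add one fixed point off these spheres if $\kappa$ is odd. Then $B$ is a product of $l$ real projective spaces of dimension $p-1$, with cohomology generators $t_1,\dots,t_l$. The weights on each pair split into even and odd parts, which form a trivial line bundle and the tautological one. Therefore,

$$w^{-1}=\prod_{i=1}^l(1+t_i)^{-1}=\prod_{i=1}^l(1+t_i+\cdots+t_i^{p-1}).$$

Its component of degree $(p-1)l$ is nonzero. □

**Proof of Proposition 4.1.** For the lower bounds, identify $R^n$ with the real polynomials of degree at most $2\kappa$ on $R^p$, and let $g(x,s)=x(s)$. The constant polynomial $-1$ satisfies (2). Given a family, put

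$$x_b(s)=-\prod_{\tilde s\in S_b}\|s-\tilde s\|^2.$$

Then $x_b$ is feasible and continuous in $b$, and $I(x_b)=S_b$. The active gradients are evaluations at $\kappa$ distinct points, so they are independent. Lemma 4.2 gives $N(T,\kappa)\ge\kappa+j$ whenever $\bar w_j\ne0$, and Lemma 4.3 supplies the required values of $j$.

For the upper bounds, Examples 2.1–2.3 provide $\kappa$-regular maps of the stated dimensions. It remains to show that (5), with such a map and $y_0=0$, is admissible on every compact $Z$ satisfying (19).

The function $f_z(x)+P_c(x,y)$ is continuous in $(x,y,z)$ and has a unique minimizer in $x$. This minimizer is bounded for bounded $(y,z)$, and hence is continuous in $(y,z)$. Since $u(x,y)$ is continuous, induction shows that each $y_k(z)$ is continuous.

By (11), there is a bound $\bar\Delta$ on $\|y^*\|$ that is valid for all $z\in Z$. Relations (12) and (14) give

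$$\|y_k(z)\|\le2\bar\Delta,\qquad\epsilon_k^2\le\frac{2\bar\Delta^2}{c\sqrt{k+1}},$$

so (i) holds.

Finally, $P_c$ is continuous in $(x,y)$ and convex in $x$. The map $\partial_xP_c$ is therefore locally bounded and has closed graph. If (ii) failed, compactness would give a point $(\bar x,\bar y)$, with $\bar x\in\pi(Z)$ and $\|\bar y\|\le2\bar\Delta$, at which $\partial_xP_c$ contains two distinct vectors. In view of (19), this contradicts Proposition 2.1. □

For finite $T$, the count is also exact for individual constraint systems. Suppose that at most $\kappa$ constraints are active at every feasible point, and that some feasible point has $\kappa$ independent active gradients. Then (5) has continuously differentiable subproblems with $\kappa$ multipliers. Lemma 4.2, with $B$ a point, shows that $\kappa-1$ multipliers do not suffice for that same system.

We have not determined $N(T,\kappa)$ for planar regions when $\kappa>3$ is not a power of two, nor for regions with $p\ge3$ when $\kappa\ge4$.
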